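# Contrastive Divergence Learns Quantum Boltzmann Machines at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

*Contrastive divergence (CD)* fits an energy-based model without sampling from it: it runs a short Markov chain from the data and adjusts the parameters to cancel the resulting drift. The general convergence theorems of Jiang et al. (2018) and Glaser et al. (2024) concern classical models and require the chain to mix. We prove that CD trains *quantum* Boltzmann machines, with no mixing assumption.

Consider any $k$-local Hamiltonian on $n$ qubits whose coefficients at each qubit have $\ell_1$-norm at most $\lambda$, inverse temperature included. Its interaction graph is unknown and may be complete. Given copies of its Gibbs state, we show that:

- all coefficients can be learned to total error $\epsilon$ from $(2\lambda)^{O(\lambda)}n^{O(k)}/\epsilon^2$ copies, in comparable time on a quantum computer; and
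- CD with an explicit Gibbs sampler converges at the parametric rate, from every initialization and for every chain length.

The factor $\epsilon^{-2}$ and an exponential dependence on $\lambda$ are necessary. To our knowledge, earlier efficient algorithms at low temperature need a known graph of bounded degree, and approach the rate $\epsilon^{-2}$ only on lattices.

The proof shows that the CD update always points toward the true parameter, with an explicit margin. We also use expected fixed points to obtain a guarantee for arbitrary samplers.

## 1 Introduction

Can a model be learned when it cannot be sampled? The likelihood gradient of a Boltzmann machine compares averages under the data with averages under the model, and sampling the model is intractable at low temperature [SS12]. Hinton's contrastive divergence [Hin02] replaces model samples by data points that have taken a few steps of a Markov chain. The update is cheap, but in general it is not the gradient of any function [ST10]. Jiang et al. [JWJW18] and Glaser et al. [GHG24] proved convergence for exponential families when the chain is long enough, relative to its spectral gap, for the update to approximate the likelihood gradient.

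For classical fully visible models there are other ways around the sampling barrier. Each variable can be regressed on the others. This learns any Markov random field with bounded total interaction per variable, without knowledge of its graph [Bre15, VMLC16, KM17].

A *quantum Boltzmann machine* [AARKM18, KW17] replaces the energy function by a Hamiltonian whose terms need not commute. It has no conditional distributions to regress on. Gradient training provably works, but it prepares the model's Gibbs state at every step [CB24]. The Hamiltonian learning algorithms of Bakshi et al. [BLMT24] and Chen et al. [CAN25] avoid state preparation, but they are given an interaction graph of bounded degree. A Boltzmann machine is usually fully connected, because the graph is part of what must be learned. This leaves the following question: *can a fully connected quantum Boltzmann machine be trained in polynomial time at every constant temperature, and does contrastive divergence do it?*

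### 1.1 Our results: training without thermalization

We answer both parts affirmatively. Fix a constant $k$. Let $\mathcal P$ be the set of all $n$-qubit Pauli strings of weight between $1$ and $k$, and let $m=|\mathcal P|=O(n^k)$. For $\theta\in\mathbb R^{\mathcal P}$, put

$$H_\theta=\sum_{P\in\mathcal P}\theta_PP,\qquad \rho_\theta=\frac{e^{-H_\theta}}{\operatorname{tr}e^{-H_\theta}}.$$

For $\lambda\ge1$, the parameters of *width* at most $\lambda$ form the polytope

$$\Theta=\Big\{\theta:\ \sum_{P:\,i\in\operatorname{supp}P}|\theta_P|\le\lambda\ \text{ for every qubit } i\Big\}.$$

The learner knows $n$, $k$ and $\lambda$, and receives copies of $\sigma=\rho_{\theta^*}$ for an unknown $\theta^*\in\Theta$. A bounded-degree Hamiltonian at inverse temperature $\beta$ has width $O(\beta)$. So do mean-field models and models with summable power-law interactions. Constants in $O(\lambda)$ may depend on $k$.

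**Table 1.** Learning from Gibbs states. For earlier work, $\epsilon$ is the error per coefficient.

| | Interaction graph | Temperature | Copies | Efficient |
|---|---|---|---|---|
| [AAKS21] | known lattice | any | $e^{\mathrm{poly}(\lambda)}\mathrm{poly}(n)\,\epsilon^{-2}$ | no |
| [HKT22] | known, bounded degree | high | $O(\epsilon^{-2}\log n)$ | yes |
| [BLMT24, Nar24] | known, bounded degree | any | $\mathrm{poly}(n)\,\epsilon^{-O(\lambda^2)}$ | yes |
| [CAN25] | known lattice | any | $e^{\mathrm{poly}(\lambda)}\tilde O(\epsilon^{-2})\log n$ | yes |
| **Theorem 1.1** | **unknown, any degree** | any | $(2\lambda)^{O(\lambda)}n^{O(k)}\epsilon^{-2}$ | yes |

#### 1.1.1 Learning

**Theorem 1.1 (Learning).** *For $\epsilon,\delta\in(0,1/2)$, there is a quantum algorithm that outputs $\hat\theta$ with $\|\hat\theta-\theta^*\|_1\le\epsilon$ with probability at least $1-\delta$. It measures*

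$$M=(2\lambda)^{O(\lambda)}\,n^{O(k)}\,\epsilon^{-2}\log(1/\delta)$$

*copies of $\sigma$, one at a time, and runs in time $M\cdot\mathrm{poly}(m,\lambda,\log(M/\delta))$.*

The algorithm also learns the graph. The set $\{P:|\hat\theta_P|>\epsilon\}$ contains every term of magnitude above $2\epsilon$ and no absent term. The state $\rho_{\hat\theta}$ is within $\epsilon$ of $\sigma$ in trace norm (Lemma 2.1). Since the exponents of $n$ and $\epsilon$ do not depend on $\lambda$, the algorithm remains polynomial up to $\lambda=O(\log n/\log\log n)$.

A standard two-point argument (cf. [HKT22]) shows that $\Omega(e^{2\lambda}/\epsilon^2)$ copies are necessary for $\epsilon\le1/6$. Indeed, the Gibbs states of the one-qubit Hamiltonians $\lambda Z$ and $(\lambda-3\epsilon)Z$ have relative entropy $O(e^{-2\lambda}\epsilon^2)$. Thus our dependence on $\epsilon$ is optimal, and the exponent $O(\lambda\log 2\lambda)$ is optimal up to the logarithm.

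Earlier work retains two advantages in its own setting. The algorithms of [HKT22, CAN25] need only $O(\log n)$ copies, and those of [HKT22, BLMT24] need only local measurements and classical computation.

#### 1.1.2 Contrastive divergence

The algorithm behind Theorem 1.1 is CD with an infinitesimally short chain. Every other chain length works too.

**Theorem 1.2 (Every chain length).** *Let $\mathcal L_\theta$ be the Gibbs sampler of Section 3, and let $\tau>0$. From any $\theta_1\in\Theta$, CD (Algorithm 1) with the channels $e^{\tau\mathcal L_\theta}$ and suitable step sizes satisfies*

$$\mathbb E\|\theta_{T+1}-\theta^*\|_2^2\le\frac{(2\lambda)^{O(\lambda)}\,n^{O(k)}\max\{1,\tau^{-4}\}}{T}.$$

An arbitrary sampler need not identify $\theta^*$, since it could be the identity channel. We can still drive Hinton's objective, the relative entropy that the sampler removes from the data, to its global minimum of zero. Few parameter settings are needed.

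**Theorem 1.3 (Arbitrary samplers; precise version in Theorem 6.1).** *Let $\mathcal K_\theta$ be any channels with $\mathcal K_\theta(\rho_\theta)=\rho_\theta$, possibly discontinuous in $\theta$. By running them at $\mathrm{poly}(m,\log(\lambda/\epsilon))$ values of $\theta$, on $\mathrm{poly}(m,\lambda)\,\tilde O(\epsilon^{-2})$ copies, one can find a distribution $\pi$ on $\Theta$ with*

$$\mathbb E_{\theta\sim\pi}\big[D(\sigma\|\rho_\theta)-D(\mathcal K_\theta\sigma\|\rho_\theta)\big]\le\epsilon.$$

### 1.2 Technical approach

**The direction of the update.** Let $F(\theta)$ be the expected CD update and $v=\theta^*-\theta$. We prove a *strong Minty condition*:

$$\langle F(\theta),v\rangle\ge\mu\|v\|_1^2\qquad\text{for all }\theta\in\Theta. \tag{1}$$

This is enough for stochastic approximation over the convex set $\Theta$, so there is no search over graphs. The left side of (1) is an entropy production, and its nonnegativity follows from data processing. The work lies in bounding $\mu$ from below.

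**From entropy production to commutators.** Let $V=H_{\theta^*}-H_\theta$. The entropy production controls the size, in the state $\sigma$, of $[V,\tilde A]$, where $\tilde A$ is a time-averaged single-qubit Pauli. To read off coefficients of $V$, we need to control $[V,A]U$ for unaveraged Paulis $A$ and $U$.

**Absorbing the averaging error.** Suppose the averaging error were bounded in operator norm. On a dense graph, we would need it to be inverse polynomial in $n$, and $\lambda$ would enter the exponent of $n$. Our main step is to bound this error by a constant fraction of the same state-dependent quantity that we are trying to estimate. A noncommutative Taylor formula reduces this to controlling nested commutators of order at most $k$. Their growth depends only on the width, so no geometry is needed.

### 1.3 Further related work

For classical models, CD with one random-site Gibbs update coincides with pseudolikelihood [Hyv06]. Yair and Michaeli [YM21] and Schröder et al. [Sch+23] showed that, for reversible chains, each CD step is a gradient step on a changing loss minimized at the truth. The classical case of (1) with $\mu=0$ is implicit in their work. Nonnegativity of quantum entropy production goes back to Spohn [Spo78].

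Efficient, exactly invariant quantum Gibbs samplers are due to Chen, Kastoryano and Gilyén [CKG23]. We use the form given by Ding, Li and Lin [DLL25], with a different filter. Its representation through commutators is related to [Par00, CR25]. Lemma 5.1 adapts the entropy production identity of Bergamaschi, Chen and Vazirani [BCV25], who used it to study metastability.

Commutators with the difference of two Hamiltonians are the measure of error in [BLMT24, CAN25]. Filtering to control imaginary-time evolution is used in [CR25, CAN25], and averaging over local unitaries in [AAKS21]. The paper [CAN25] also treats known bounded-degree graphs, with a worse dependence on $\epsilon$ than on lattices. Lemma 4.1(b) is a Lieb–Robinson bound for multi-commutators, in the spirit of [BP17]. The derivatives in Section 4.2 are operator analogues of those in [KM17].

## 2 Preliminaries

**Notation.** For an operator $X$, we write $\|X\|$, $\|X\|_{\rm tr}$ and $\|X\|_F$ for the operator, trace and Frobenius norms. We set $\|X\|_\sigma=\|X\sigma^{1/2}\|_F$, so that $\|YX\|_\sigma\le\|Y\|\,\|X\|_\sigma$. The relative entropy is $D(\sigma\|\rho)=\operatorname{tr}\sigma(\log\sigma-\log\rho)$. The set of the $3n$ single-qubit Paulis is $\mathcal A$, and $\operatorname{ad}_AX=[A,X]$.

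When $\theta\in\Theta$ is fixed, we abbreviate

$$H=H_\theta,\qquad \rho=\rho_\theta,\qquad v=\theta^*-\theta,\qquad V=H_{\theta^*}-H.$$

Note that $\|H\|\le\|\theta\|_1\le n\lambda$ and $\|V\|\le\|v\|_1$. For $z\in\mathbb C$, let $Y(z)=e^{izH}Ye^{-izH}$. Every operator is a finite sum $Y=\sum_\nu Y_\nu$ with $[H,Y_\nu]=\nu Y_\nu$, and then $Y(z)=\sum_\nu e^{i\nu z}Y_\nu$.

**Model of computation.** We count one- and two-qubit gates and classical operations on real numbers. The classical steps include evaluating an explicit one-dimensional integral and solving convex programs, which we treat as exact. We use the fact that $e^{itH_\theta}$ can be implemented to error $\epsilon'$ with $\mathrm{poly}(m,\|\theta\|_1|t|,\log(1/\epsilon'))$ gates [BCCKS15].

### 2.1 Contrastive divergence

Given channels with $\mathcal K_\theta(\rho_\theta)=\rho_\theta$, the *CD field* is

$$F(\theta)_P=\operatorname{tr}\big[P(\mathcal K_\theta\sigma-\sigma)\big].$$

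To estimate a coordinate, measure $P$ on $\mathcal K_\theta\sigma$ and on a fresh copy of $\sigma$, and subtract. The result is unbiased and lies in $[-2,2]$.

> **Algorithm 1: Contrastive divergence**
>
> **Input:** an initial point $\theta_1\in\Theta$ and step sizes $\eta_1,\dots,\eta_T$.
>
> For $t=1,\dots,T$:
> 1. Use fresh copies of $\sigma$ to form an estimate $\hat F_t$ of $F(\theta_t)$.
> 2. Set $\theta_{t+1}=\Pi_\Theta(\theta_t+\eta_t\hat F_t)$, where $\Pi_\Theta$ is the Euclidean projection.

**Lemma 2.1.** *For every channel $\mathcal K$ with $\mathcal K\rho=\rho$,*

$$\operatorname{tr}\big[V(\mathcal K\sigma-\sigma)\big]=D(\sigma\|\rho)-D(\mathcal K\sigma\|\rho)+D(\mathcal K\sigma\|\sigma)\ge0.$$

*Moreover, $\|\sigma-\rho\|_{\rm tr}\le\|v\|_1$.*

*Proof.* Up to a multiple of the identity, $-V$ equals $\log\sigma-\log\rho$. The left side is therefore $\operatorname{tr}[(\sigma-\mathcal K\sigma)(\log\sigma-\log\rho)]$, which expands as stated. It is nonnegative by data processing.

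Now take $\mathcal KX=\operatorname{tr}(X)\rho$. Pinsker's inequality gives

$$\|\sigma-\rho\|_{\rm tr}^2\le D(\sigma\|\rho)+D(\rho\|\sigma)=\operatorname{tr}[V(\rho-\sigma)]\le\|v\|_1\|\sigma-\rho\|_{\rm tr}.\qquad\square$$

The next lemma is standard and is proved in Appendix A.

**Lemma 2.2.** *Suppose that $F$ satisfies (1), that $\|\hat F_t\|_2\le G$, and that the mean of $\hat F_t$ given the past is within $\zeta$ of $F(\theta_t)$ in $\ell_\infty$. With $\eta_t=2/(\mu(t+1))$, Algorithm 1 satisfies*

$$\mathbb E\|\theta_{T+1}-\theta^*\|_2^2\le\frac{4G^2}{\mu^2T}+\frac{\zeta^2}{\mu^2}.$$

### 2.2 Recovery maps and expected fixed points

We need two further results, the first for Theorem 1.2 and the second for Theorem 1.3.

**Theorem 2.3 ([JRSWW18]).** *Let $\rho$ be a full-rank state and $\mathcal K$ a channel with $\mathcal K\rho=\rho$. Define its Petz map by $\mathcal K'(X)=\rho^{1/2}\mathcal K^\dagger(\rho^{-1/2}X\rho^{-1/2})\rho^{1/2}$. There is a probability average $\mathcal R$, over $t\in\mathbb R$, of the maps $X\mapsto\rho^{-it}\mathcal K'(\rho^{it}X\rho^{-it})\rho^{it}$ such that every state $\sigma$ satisfies*

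$$D(\sigma\|\rho)-D(\mathcal K\sigma\|\rho)\ge\tfrac14\|\mathcal R\mathcal K\sigma-\sigma\|_{\rm tr}^2.$$

This is their fidelity bound combined with the Fuchs–van de Graaf inequality.

**Theorem 2.4 (Expected fixed points [Zha+25a]).** *Let $\mathcal X\subset\mathbb R^d$ be convex and compact, with a separation oracle. Suppose it contains a ball of radius $r$ and lies in the ball of radius $R$ about the origin. Given oracle access to any map $\phi:\mathcal X\to\mathcal X$, one can compute in time $\mathrm{poly}(d,\log(R/(r\epsilon)))$ a finitely supported distribution $\pi$ with $\|\mathbb E_{x\sim\pi}[\phi(x)-x]\|_1\le\epsilon$.*

## 3 A Gibbs sampler with a wide filter

This section defines the sampler and shows how to measure its drift. From now on, $\Omega$ denotes a frequency scale. We fix

$$\Omega=2^{16}ke^{12k}\lambda,\qquad \Lambda=\Omega^\Omega=(2\lambda)^{O(\lambda)},\qquad \ell=384\,n\Lambda.$$

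Define

$$\chi(\nu)=e^{1-\cosh(\nu/\Omega)},\qquad f(z)=\frac1{2\pi}\int\chi(\nu)e^{-i\nu z}\,d\nu,\qquad \mathcal S_\theta(Y)=\sum_\nu\chi(\nu)Y_\nu.$$

Integrals without limits are over $\mathbb R$. The filter $\chi$ is wide enough that $\mathcal S_\theta$ barely changes a local operator. It also decays fast enough to permit evolution in imaginary time. The following bounds are proved in Appendix A.

**Lemma 3.1.** *For real $t$ and $|y|\le1/2$, we have $|f(t)|\le4\Omega e^{-\Omega|t|}$ and $|f(t+iy)|\le4\Omega\Lambda e^{-\Omega|t|}$.*

Fourier inversion gives $\int f(t+iy)e^{i\nu t}dt=\chi(\nu)e^{\nu y}$. In particular $\int f=1$. Applying this to each $Y_\nu$ gives

$$\mathcal S_\theta(Y)=\int f(t+iy)\,Y(t+iy)\,dt,\qquad \mathcal S_\theta(Y)(t+iy)=\int f(u-iy)\,Y(t+u)\,du. \tag{2}$$

Hence, for real $t$ and $|y|\le1/2$,

$$\|\mathcal S_\theta(Y)(t)\|\le8\|Y\|,\qquad\|\mathcal S_\theta(Y)(t+iy)\|\le8\Lambda\|Y\|. \tag{3}$$

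**Definition 3.2.** Let $g(t)=1/\cosh(2\pi t)$ and $B_A=\mathcal S_\theta(A)$. The sampler is

$$\mathcal L_\theta(X)=\sum_{A\in\mathcal A}\int g(t)\,\Big[B_A(t),\ XB_A(t-\tfrac i2)-B_A(t+\tfrac i2)X\Big]\,dt.$$

Since $\chi$ is real and even, $B_A$ is Hermitian and $B_A(z)^\dagger=B_A(\bar z)$.

**Proposition 3.3 (cf. [DLL25]).** *For $\tau\ge0$, the map $e^{\tau\mathcal L_\theta}$ is a channel that fixes $\rho$ and equals its own Petz map. Moreover, $\|\mathcal L_\theta X\|_{\rm tr}\le\ell\|X\|_{\rm tr}$.*

*Proof.* Consider one summand and write $B=B_A$. We have $\int g(t)e^{i\omega t}dt=1/(2\cosh(\omega/4))$. So the two terms with $X$ in the middle sum to

$$\sum_{\nu,\nu'}\frac{e^{\nu'/2}+e^{-\nu/2}}{2\cosh((\nu+\nu')/4)}B_\nu XB_{\nu'}=\sum_{\nu,\nu'}e^{(\nu'-\nu)/4}B_\nu XB_{\nu'}=LXL^\dagger,$$

where $L=B(i/4)$. The summand is thus $LXL^\dagger-JX-XJ^\dagger$, with $J=\int g(t)B(t)B(t+\frac i2)\,dt$. It is traceless for every $X$, being an integral of commutators. Hence $J+J^\dagger=L^\dagger L$, and the summand is a Lindblad generator.

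Conjugation by $\rho^{1/2}$ sends $B(z)$ to $B(z+\frac i2)$. This gives $\rho B(t-\frac i2)=B(t+\frac i2)\rho$, and so $\mathcal L_\theta\rho=0$. It also gives $\rho^{1/2}L^\dagger\rho^{-1/2}=L$ and $\rho^{1/2}J^\dagger\rho^{-1/2}=J$. Therefore $\rho^{1/2}\mathcal L_\theta^\dagger(\rho^{-1/2}X\rho^{-1/2})\rho^{1/2}=\mathcal L_\theta X$, and exponentiating proves the claim about the Petz map.

Finally, (3) and $\int g=\frac12$ bound the norm of $\mathcal L_\theta$ by $3n\cdot\frac12\cdot4\cdot8\cdot8\Lambda=\ell$. $\square$

For $\tau>0$, let $F^\tau$ be the CD field of $e^{\tau\mathcal L_\theta}$. Let $F^0$ be its derivative at $\tau=0$:

$$F^0(\theta)_P=\operatorname{tr}[P\mathcal L_\theta\sigma].$$

This field can be measured without implementing the channel.

**Lemma 3.4.** *One copy of $\sigma$ and four real-time evolutions under $H_\theta$ yield an unbiased estimate of $F^0(\theta)_P$ with values in $[-\ell,\ell]$. The evolution times are $O(\log(1/\delta))$ with probability $1-\delta$.*

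*Proof.* By cyclicity of the trace,

$$F^0(\theta)_P=2\operatorname{Re}\sum_A\int g(t)\operatorname{tr}\big(\sigma B_A(t-\tfrac i2)[P,B_A(t)]\big)\,dt.$$

Draw $A\in\mathcal A$ and a sign $\pm$ uniformly. Draw $t$ with density $2g$, and draw $u,u'$ with density $p(u)=\frac\Omega2e^{-\Omega|u|}$, all independently. Define the unitaries and weight

$$W_+=A(t+u')PA(t+u),\qquad W_-=A(t+u')A(t+u)P,\qquad c=\pm6n\,\frac{f(u)f(u'+\frac i2)}{p(u)p(u')}.$$

By (2), $F^0(\theta)_P=\mathbb E\operatorname{Re}[c\operatorname{tr}(\sigma W_\pm)]$. By Lemma 3.1, $|c|\le\ell$. A Hadamard test for the unitary $(c/|c|)W_\pm$ returns a sign with mean $\operatorname{Re}[(c/|c|)\operatorname{tr}(\sigma W_\pm)]$. Output that sign times $|c|$, or $0$ if $c=0$. Only the Paulis in $W_\pm$ need to be controlled, and $t,u,u'$ have exponential tails. $\square$

## 4 Filtered commutators determine the coefficients

We now show that if $V$ nearly commutes, in the state $\sigma$, with every filtered single-qubit Pauli, then $v$ is small.

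**Proposition 4.0.** *For all $\theta,\theta^*\in\Theta$, there is an $A\in\mathcal A$ such that*

$$\|v\|_1\le2^{k+3}\,m\Lambda\,\big\|[V,\mathcal S_\theta(B_A)]\big\|_\sigma.$$

### 4.1 A smoothness norm

Let $|Y|_0=\|Y\|$, and define

$$|Y|_j=\sum_{A_1,\dots,A_j\in\mathcal A}\|\operatorname{ad}_{A_1}\cdots\operatorname{ad}_{A_j}Y\|,\qquad \|Y\|_{\rm sm}=\sum_{j=0}^k\frac{|Y|_j}{j!}.$$

**Lemma 4.1.** *The following hold for every $\theta\in\Theta$.*

*(a) $\|YZ\|_{\rm sm}\le\|Y\|_{\rm sm}\|Z\|_{\rm sm}$, and a Pauli string $Q$ of weight $w$ has $\|Q\|_{\rm sm}\le e^{4w}$.*

*(b) $\|Y(t)\|_{\rm sm}\le e^{\Omega|t|/2}\|Y\|_{\rm sm}$ for real $t$.*

*(c) $\|\mathcal S_\theta Y\|_{\rm sm}\le16\|Y\|_{\rm sm}$, and a Pauli string $Q$ of weight at most $k$ has $\|\mathcal S_\theta Q-Q\|_{\rm sm}\le2^{-10}e^{-4k}$.*

*Proof.* (a) The Leibniz rule gives $|YZ|_j\le\sum_l\binom jl|Y|_l|Z|_{j-l}$, which implies the first claim. For the second, exactly $2w$ elements of $\mathcal A$ anticommute with $Q$. Each resulting commutator is, up to a phase, twice a Pauli string with the same support. Thus $|Q|_j=(4w)^j$.

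(b) For a Pauli string $P$, the Leibniz rule gives

$$\|[P,Z]\|\le\sum_{i\in\operatorname{supp}P}\ \sum_{A\text{ on qubit }i}\|[A,Z]\|.$$

Combining this with the count in (a) and the width bound, we get

$$\sum_{A_1,\dots,A_l}\big\|[\operatorname{ad}_{A_1}\cdots\operatorname{ad}_{A_l}H,\,Z]\big\|\le(4k)^l\lambda\,|Z|_1. \tag{4}$$

Fix $A_1,\dots,A_j$. For $I\subseteq[j]$, let $\operatorname{ad}_I$ be the ordered product of the maps $\operatorname{ad}_{A_i}$ with $i\in I$. Then

$$\frac d{dt}\operatorname{ad}_{[j]}Y(t)=i[H,\operatorname{ad}_{[j]}Y(t)]+i\sum_{\emptyset\ne I\subseteq[j]}\big[\operatorname{ad}_IH,\ \operatorname{ad}_{[j]\setminus I}Y(t)\big].$$

The first term generates a unitary conjugation, which preserves the operator norm. Apply Duhamel's formula, sum over $A_1,\dots,A_j$, and use (4). For $t\ge0$ this gives

$$|Y(t)|_j\le|Y|_j+\lambda\int_0^t\sum_{l=1}^j\binom jl(4k)^l\,|Y(u)|_{j-l+1}\,du.$$

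No order above $j$ appears on the right. Divide by $j!$ and sum over $j\le k$, using $1/(j-l)!\le k/(j-l+1)!$. The result is

$$\|Y(t)\|_{\rm sm}\le\|Y\|_{\rm sm}+ke^{4k}\lambda\int_0^t\|Y(u)\|_{\rm sm}\,du.$$

Since $ke^{4k}\lambda\le\Omega/2$, Grönwall's inequality proves (b). Negative times are symmetric.

(c) By (2), Lemma 3.1 and (b), the norm of $\mathcal S_\theta$ is at most $\int4\Omega e^{-\Omega|t|/2}dt=16$. The terms of $H$ that overlap $Q$ have total coefficient mass at most $k\lambda$, so $\|[H,Q]\|_{\rm sm}\le2k\lambda e^{8k}$. Since $Q(t)-Q=i\int_0^t[H,Q](u)\,du$, we obtain

$$\|\mathcal S_\theta Q-Q\|_{\rm sm}\le2k\lambda e^{8k}\int4\Omega|t|e^{-\Omega|t|/2}\,dt=\frac{64k\lambda e^{8k}}\Omega=2^{-10}e^{-4k}.\qquad\square$$

### 4.2 Derivatives of a local Hamiltonian

For Pauli strings $S$ and $P$, write $S\preceq P$ if $P$ agrees with $S$ on $\operatorname{supp}S$. In that case, $P\setminus S$ denotes $P$ with those factors replaced by identities. Write $|S|$ for the weight of $S$. Define

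$$\partial_SV=\sum_{P\succeq S}v_P\,(P\setminus S),\qquad N=\max_{S\in\mathcal P}\|\partial_SV\|_\sigma.$$

**Lemma 4.2.**

*(a) $\|v\|_1\le2^kmN$.*

*(b) $\|[V,Y]Z\|_\sigma\le2N\|Y\|_{\rm sm}\|Z\|_{\rm sm}$ for all operators $Y$ and $Z$.*

*(c) There are an $A\in\mathcal A$ and a Pauli string $U$ of weight at most $k$ with $2N\le\|[V,A]U\|_\sigma$.*

*Proof.* (a) For $S\in\mathcal P$, inclusion–exclusion gives

$$\sum_{S'\in\mathcal P:\,S'\succeq S}(-1)^{|S'|-|S|}(S'\setminus S)\,\partial_{S'}V=\sum_{P\succeq S}v_P(P\setminus S)\sum_{S\preceq S'\preceq P}(-1)^{|S'|-|S|}=v_S\,\mathbb 1.$$

Taking $\|\cdot\|_\sigma$ yields $|v_S|\le N\cdot\#\{S'\in\mathcal P:S'\succeq S\}$. When we sum over $S$, each $S'$ is counted at most $2^k$ times.

(b) Let $\operatorname{ad}^S$ be the product of the maps $\operatorname{ad}_{S_i}$ over the single-qubit factors $S_i$ of $S$. Left multiplication by a factor $P_i$ equals $\operatorname{ad}_{P_i}$ plus right multiplication by $P_i$, and maps belonging to different qubits commute. Expanding the product gives $PY=\sum_{S\preceq P}\operatorname{ad}^S(Y)\,(P\setminus S)$. The term $S=\mathbb 1$ is $YP$. We thus have the Taylor formula

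$$[V,Y]=\sum_{S\in\mathcal P}\operatorname{ad}^S(Y)\,\partial_SV.$$

Each $S$ of weight $j$ accounts for $j!$ of the tuples in $|Y|_j$. Hence $\|[V,Y]\|_\sigma\le N\|Y\|_{\rm sm}$. The claim follows from $[V,Y]Z=[V,YZ]-Y[V,Z]$ and Lemma 4.1(a).

(c) Let $S$ attain $N$, and choose an $A\in\mathcal A$ that anticommutes with $S$. Let $U$ be uniform over the $4^{|S|}$ Pauli strings supported within $\operatorname{supp}S$, and define $s_U=\pm1$ by $USU=s_US$. The map $X\mapsto\mathbb E[s_UUXU]$ keeps exactly the Pauli components of $X$ that agree with $S$ on its support. Applying it to $V-AVA=-A[V,A]$ gives

$$2S\,\partial_SV=-\mathbb E\big[s_U\,UA[V,A]U\big].$$

Left multiplication by a unitary preserves $\|\cdot\|_\sigma$, so $2N\le\mathbb E\|[V,A]U\|_\sigma$. $\square$

*Proof of Proposition 4.0.* Take $A$ and $U$ from Lemma 4.2(c). We filter $A$ twice with the model Hamiltonian, and $U$ once with the true Hamiltonian:

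$$\tilde A=\mathcal S_\theta(\mathcal S_\theta A)=\mathcal S_\theta(B_A),\qquad\tilde U=\mathcal S_{\theta^*}(U).$$

Since $\tilde A-A=\mathcal S_\theta(\mathcal S_\theta A-A)+(\mathcal S_\theta A-A)$, Lemma 4.1 gives

$$\|A-\tilde A\|_{\rm sm}\|U\|_{\rm sm}\le17\cdot2^{-10},\qquad\|\tilde A\|_{\rm sm}\|U-\tilde U\|_{\rm sm}\le256\cdot2^{-10}.$$

Now decompose

$$[V,A]U=[V,\tilde A]\tilde U+[V,A-\tilde A]U+[V,\tilde A](U-\tilde U).$$

By Lemma 4.2(b), the last two terms have total $\sigma$-norm at most $2N\cdot273/1024\le N$. Together with Lemma 4.2(c), this shows that $N\le\|[V,\tilde A]\tilde U\|_\sigma$.

Finally, (3) applied to $\theta^*$ gives $\|\sigma^{-1/2}\tilde U\sigma^{1/2}\|\le8\Lambda$. Therefore

$$N\le\big\|[V,\tilde A]\sigma^{1/2}\cdot\sigma^{-1/2}\tilde U\sigma^{1/2}\big\|_F\le8\Lambda\,\|[V,\tilde A]\|_\sigma.$$

Lemma 4.2(a) completes the proof. $\square$

## 5 Convergence of contrastive divergence

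We first establish (1) for the infinitesimal field $F^0$, and then extend it to every chain length.

### 5.1 Infinitesimal chains

**Lemma 5.1 (cf. [BCV25]).** *Let $y_a=\frac14-\frac a2$. Then*

$$\langle F^0(\theta),v\rangle\ge\sum_{A\in\mathcal A}\int_0^1\sin(\pi a)\int g(t)\,\Big\|\sigma^{a/2}\,[B_A(t+iy_a),V]\,\sigma^{(1-a)/2}\Big\|_F^2\,dt\,da.$$

*Proof.* The left side is the real number $\operatorname{tr}[V\mathcal L_\theta\sigma]$. Writing $B=B_A$, the contribution of $A$ is

$$\int g(t)\operatorname{tr}\Big([V,B(t)]\,\big(\sigma B(t-\tfrac i2)-B(t+\tfrac i2)\sigma\big)\Big)dt.$$

The path $a\mapsto\sigma^aB(t+2iy_a)\sigma^{1-a}$ runs from $B(t+\frac i2)\sigma$ at $a=0$ to $\sigma B(t-\frac i2)$ at $a=1$. Its derivative is

$$\sigma^a\,[\log\sigma+H,\ B(t+2iy_a)]\,\sigma^{1-a}=\sigma^a\,[B(t+2iy_a),V]\,\sigma^{1-a}.$$

The contribution of $A$ therefore equals

$$\int_0^1\!\!\int g(t)\operatorname{tr}\Big([V,B(t)]\,\sigma^a\,[B(t+2iy_a),V]\,\sigma^{1-a}\Big)dt\,da.$$

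Fix $a\in(0,1)$. The integrand is holomorphic in $t$ on the strip $|\operatorname{Im}t|<\frac14$ and decays exponentially on closed substrips. Since $|y_a|<\frac14$, we may replace $t$ by $t-iy_a$. With $X=[B(t+iy_a),V]$, the trace becomes

$$\operatorname{tr}(X^\dagger\sigma^aX\sigma^{1-a})=\|\sigma^{a/2}X\sigma^{(1-a)/2}\|_F^2,$$

and the weight becomes $g(t-iy_a)$. Take real parts. Since $\cos(2\pi y_a)=\sin(\pi a)>0$,

$$\operatorname{Re}g(t-iy_a)=\frac{\cosh(2\pi t)\sin(\pi a)}{\sinh^2(2\pi t)+\sin^2(\pi a)}\ge\sin(\pi a)\,g(t).\qquad\square$$

**Theorem 5.2 (Strong Minty condition).** *For all $\theta,\theta^*\in\Theta$,*

$$\langle F^0(\theta),v\rangle\ge\mu_0\|v\|_1^2,\qquad\text{where}\quad\frac1{\mu_0}=2^{15}4^kn^2m^2\lambda^2\Omega\Lambda^4=(2\lambda)^{O(\lambda)}n^{O(k)}.$$

*Proof.* Take $A$ from Proposition 4.0, and let $0<a\le a_0:=1/(2n\lambda)$. For such $a$,

$$\|\sigma^{-a/2}\|\,\|\sigma^{a/2}\|\le e^{a\|H_{\theta^*}\|}\le e^{1/2}.$$

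So every operator $X$ satisfies

$$\|X\|_\sigma^2\le e\,\|\sigma^{a/2}X\sigma^{(1-a)/2}\|_F^2. \tag{5}$$

By the first identity in (2) and Cauchy–Schwarz,

$$\|[V,\mathcal S_\theta(B_A)]\|_\sigma^2\le\int\frac{|f(t+iy_a)|^2}{g(t)}\,dt\cdot\int g(t)\,\|[B_A(t+iy_a),V]\|_\sigma^2\,dt. \tag{6}$$

By Lemma 3.1, the first factor is at most $16\Omega^2\Lambda^2\int e^{-(2\Omega-2\pi)|t|}dt\le32\Omega\Lambda^2$.

In Lemma 5.1, keep only this $A$ and only $a\le a_0$. We have $\int_0^{a_0}\sin(\pi a)\,da\ge a_0^2$. Thus (5), (6) and Proposition 4.0 give

$$\langle F^0(\theta),v\rangle\ge\frac{a_0^2}{32e\,\Omega\Lambda^2}\,\|[V,\mathcal S_\theta(B_A)]\|_\sigma^2\ge\frac{\|v\|_1^2}{2^{13}e\cdot4^kn^2m^2\lambda^2\Omega\Lambda^4}\ge\mu_0\|v\|_1^2.\qquad\square$$

### 5.2 Chains of any length

Relative entropy lost at the start of the chain cannot be regained later. This lets us transfer Theorem 5.2 to long chains.

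**Proposition 5.3.** *Let $\tau>0$ and $s=\min\{\tau,\mu_0/(3\ell^2)\}$. Then $F^\tau$ satisfies (1) with $\mu_\tau=(s\mu_0/4)^2$.*

*Proof.* Let $\mathcal K=e^{s\mathcal L_\theta}$, and let $\mathcal R$ be its recovery map from Theorem 2.3. By Lemma 2.1 and data processing,

$$\langle F^\tau(\theta),v\rangle\ge D(\sigma\|\rho)-D(\mathcal K\sigma\|\rho)\ge\tfrac14\|\mathcal R\mathcal K\sigma-\sigma\|_{\rm tr}^2. \tag{7}$$

Let $\mathcal I$ be the identity map, and measure maps in the norm induced by the trace norm on Hermitian operators. Channels are contractions in this norm, so

$$\|\mathcal K-\mathcal I\|\le s\ell,\qquad\|\mathcal K-\mathcal I-s\mathcal L_\theta\|\le s^2\ell^2/2.$$

By Proposition 3.3, $\mathcal R$ is an average of conjugates of $\mathcal K$ by unitary channels that fix $\rho$. Hence $\mathcal R$ is a channel that fixes $\rho$, and $\|\mathcal R-\mathcal I\|\le s\ell$. Write

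$$\mathcal R\mathcal K-\mathcal I=s\mathcal L_\theta+(\mathcal R-\mathcal I)+(\mathcal K-\mathcal I-s\mathcal L_\theta)+(\mathcal R-\mathcal I)(\mathcal K-\mathcal I).$$

Apply this to $\sigma$ and take the trace against $V$. The first term contributes at least $s\mu_0\|v\|_1^2$ by Theorem 5.2. The second is nonnegative by Lemma 2.1. The last two maps annihilate $\rho$, and $\|\sigma-\rho\|_{\rm tr}\le\|v\|_1$. Together they therefore contribute at least $-\frac32s^2\ell^2\|v\|_1^2$.

By the choice of $s$, the total is at least $\frac12s\mu_0\|v\|_1^2$. Since $\|V\|\le\|v\|_1$, we get $\|\mathcal R\mathcal K\sigma-\sigma\|_{\rm tr}\ge\frac12s\mu_0\|v\|_1$. Substitute this into (7). $\square$

### 5.3 Proofs of the main theorems

*Proof of Theorem 1.2.* Apply Lemma 2.2 with $\mu=\mu_\tau$, $G=2\sqrt m$ and $\zeta=0$. $\square$

*Proof of Theorem 1.1.* Run Algorithm 1 on $F^0$, estimating each coordinate with one copy as in Lemma 3.4. First suppose that all circuits are exact. Lemma 2.2 applies with $\mu=\mu_0$, $G=\ell\sqrt m$ and $\zeta=0$. For

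$$T=\big\lceil144\,m^2\ell^2/(\mu_0\epsilon)^2\big\rceil,$$

it gives $\mathbb E\|\theta_{T+1}-\theta^*\|_1^2\le\epsilon^2/36$. So one run is within $\epsilon/3$ of $\theta^*$ in $\ell_1$ with probability at least $3/4$.

Perform $O(\log(1/\delta))$ independent runs. With probability at least $1-\delta/2$, more than half are that accurate. Return any run that lies within $2\epsilon/3$ of more than half of the runs. On this event such a run exists, and it is within $\epsilon$ of $\theta^*$. The number of copies is $M=O(mT\log(1/\delta))$, as claimed.

To implement the circuits, abort if any evolution time exceeds a sufficiently large multiple of $\log(M/\delta)$. This happens with probability at most $\delta/4$. Otherwise, implement each of the $M$ circuits to diamond-norm error $\delta/(4M)$, using $\mathrm{poly}(m,\lambda,\log(M/\delta))$ gates. This changes the output distribution by at most $\delta/4$ in total variation. $\square$

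**Remark 5.4 (Imperfect data).** If the copies come from another state $\sigma'$, the estimates have bias $\zeta\le\ell\|\sigma'-\sigma\|_{\rm tr}$. By Lemma 2.2, the root-mean-square error bound of a run increases by at most $(\ell/\mu_0)\|\sigma'-\sigma\|_{\rm tr}$.

## 6 Arbitrary samplers and expected fixed points

For a discontinuous family of samplers, or with noisy estimates, the update map need not have a fixed point. It does have an expected fixed point. If we append $\|\theta\|_2^2$ as an extra coordinate, then under such a distribution the update cannot decrease the mean squared distance to any point. In particular this holds for $\theta^*$, so the left side of (1) must be small on average.

**Theorem 6.1 (Precise version of Theorem 1.3).** *Let $F$ be the CD field of any channels with $\mathcal K_\theta\rho_\theta=\rho_\theta$, and set $b=2$. Alternatively, let $F=F^0$ and $b=\ell$. For $\xi,\zeta,\delta\in(0,1)$, there is an algorithm that estimates $F$ at $q=\mathrm{poly}(m,\log(\lambda b/\xi))$ parameters, uses $O(qmb^2\zeta^{-2}\log(qm/\delta))$ copies, and outputs a distribution $\pi$ on $\Theta$. With probability at least $1-\delta$,*

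$$\mathbb E_{\theta\sim\pi}\langle F(\theta),\theta^*-\theta\rangle\le\xi+\zeta\,\mathbb E_{\theta\sim\pi}\|\theta^*-\theta\|_1. \tag{8}$$

*Proof.* Let $R=n\lambda$, and consider

$$\mathcal X=\{(\theta,z):\theta\in\Theta,\ \|\theta\|_2^2\le z\le R^2+1\}.$$

This convex set has an explicit separation oracle and contains the ball of radius $1/(2m)$ about $(0,1)$.

The first time a parameter $\theta$ is queried, form $\hat F(\theta)\in[-b,b]^m$ by averaging fresh estimates, and store it for later queries. Let $\eta=\xi/(mb^2)$, and define

$$\theta^+=\Pi_\Theta(\theta+\eta\hat F(\theta)),\qquad\phi(\theta,z)=(\theta^+,\|\theta^+\|_2^2).$$

Every sequence of answers is consistent with some map $\phi:\mathcal X\to\mathcal X$, so Theorem 2.4 applies. Use it with accuracy $\epsilon_0=\eta\xi/(1+2R)$ to obtain $\pi$, and query any atoms of $\pi$ not yet queried. By Hoeffding's inequality and a union bound, all queried parameters satisfy $\|\hat F(\theta)-F(\theta)\|_\infty\le\zeta$ with probability at least $1-\delta$.

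Since $z\ge\|\theta\|_2^2$ and $\|\theta^*\|_\infty\le R$, the expected fixed point property gives

$$\mathbb E_\pi\big[\|\theta^+-\theta^*\|_2^2-\|\theta-\theta^*\|_2^2\big]\ge\mathbb E_\pi\big[\|\theta^+\|_2^2-z\big]-2\big\langle\theta^*,\mathbb E_\pi[\theta^+-\theta]\big\rangle\ge-\eta\xi.$$

Since projection is nonexpansive, the left side is at most $-2\eta\,\mathbb E_\pi\langle\hat F(\theta),\theta^*-\theta\rangle+\eta\xi$. Hence $\mathbb E_\pi\langle\hat F(\theta),\theta^*-\theta\rangle\le\xi$. Replacing $\hat F$ by $F$ gives (8) for the marginal of $\pi$ on $\Theta$. $\square$

The inequality obtained for $\hat F$ is an expected variational inequality in the sense of [Zha+25b].

Theorem 1.3 follows by taking $\xi=\epsilon/2$ and $\zeta=\epsilon/(4n\lambda)$. Since $\|\theta^*-\theta\|_1\le2n\lambda$, the right side of (8) is then at most $\epsilon$. By Lemma 2.1, the left side is at least the expectation in Theorem 1.3.

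For $F^0$, take instead $\xi=\mu_0\epsilon^2/2$ and $\zeta=\mu_0\epsilon/2$, and let $x=\mathbb E_\pi\|\theta^*-\theta\|_1$. Theorem 5.2 and Jensen's inequality give $x^2\le\epsilon^2/2+\epsilon x/2$, so $x\le\epsilon$. The mean of $\pi$ therefore has the accuracy of Theorem 1.1, and finding it requires only $\mathrm{poly}(m,\lambda,\log(1/\epsilon))$ distinct model Hamiltonians.

## 7 Conclusions and open problems

Contrastive divergence trains fully visible quantum Boltzmann machines of bounded width at the parametric rate, whether or not the sampler mixes. This gives polynomial-time Hamiltonian learning from Gibbs states at every constant temperature, with no knowledge of the interaction graph and no bound on its degree.

Several questions remain. Our polynomial in $n$ is large, and we do not know whether $O(\log n)$ copies suffice to recover the weight-$k$ coefficients in time $n^{O(k)}$, as they do classically [KM17]. A logarithmic gap remains in the exponent, between $(2\lambda)^{O(\lambda)}$ and the lower bound $e^{2\lambda}$. It would also be useful to know whether local measurements and classical computation can achieve the same guarantee. Finally, our proof uses the linearity of $\log\rho_\theta$ in $\theta$ up to normalization, so it does not cover hidden units.

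## A Omitted proofs

*Proof of Lemma 2.2.* Let $v_t=\theta^*-\theta_t$. Given the past, the mean of $\langle\hat F_t,v_t\rangle$ is at least

$$\mu\|v_t\|_1^2-\zeta\|v_t\|_1\ge\frac\mu2\|v_t\|_2^2-\frac{\zeta^2}{2\mu}.$$

Put $d_t=\mathbb E\|v_t\|_2^2-\zeta^2/\mu^2$. Since projection is nonexpansive,

$$d_{t+1}\le(1-\mu\eta_t)d_t+\eta_t^2G^2=\frac{t-1}{t+1}\,d_t+\frac{4G^2}{\mu^2(t+1)^2}.$$

Multiply by $t(t+1)$ and sum over $t\le T$. This gives $T(T+1)d_{T+1}\le4G^2T/\mu^2$. $\square$

*Proof of Lemma 3.1.* For real $\nu$ and $|s|\le1$, the bound $\cos s\ge\frac12$ gives

$$|\chi(\nu+i\Omega s)|\le\exp\big(1-\tfrac12\cosh(\nu/\Omega)\big).$$

We may therefore shift the contour defining $f(t+iy)$ to $\operatorname{Im}\nu=-\Omega$ if $t\ge0$, and to $\operatorname{Im}\nu=\Omega$ if $t<0$. Let $r=\Omega|y|$. Using $\cosh u\ge e^{|u|}/2$ and substituting $x=e^{|u|}$, we obtain

$$|f(t+iy)|\le\frac{\Omega e^{-\Omega|t|}}{2\pi}\int e^{1-\frac12\cosh u+r|u|}\,du\le\frac{e\,\Omega e^{-\Omega|t|}}\pi\int_1^\infty e^{-x/4}x^{r-1}\,dx.$$

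The last integral is at most $\int_0^\infty e^{-x/4}x^r\,dx=4^{r+1}\Gamma(r+1)$. Since $e<\pi$,

$$|f(t+iy)|\le4\Omega e^{-\Omega|t|}\cdot4^r\,\Gamma(r+1).$$

The factor $4^r\Gamma(r+1)$ equals $1$ when $y=0$. For $r\le\Omega/2$, it is at most $(4\max\{1,r\})^r\le(2\Omega)^{\Omega/2}\le\Lambda$. $\square$
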